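# No Choice of Weights Bounded Away from FR Makes the Unrestarted Convex Combination of HS and FR Methods Globally Convergent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid conjugate gradient methods mix the Hestenes–Stiefel and Fletcher–Reeves parameters, giving a weight $\theta_k$ to the latter, and usually add Powell's restart. We ask whether a good choice of weights can replace the restart. For every $\bar\theta<1$ we construct one smooth nonconvex function of four variables, with bounded level sets, on which the unrestarted method fails for all sequences $\theta_k\in[0,\bar\theta]$ at once. The weights may be adaptive, random, or chosen with full knowledge of the function. The failure occurs from an open set of starting points, for all sufficiently accurate strong Wolfe steps that do not jump over a rise of the function. First local minimizers are such steps, and all directions satisfy the sufficient descent condition. It follows that a set of weights in $[0,1]$ supports a globally convergent unrestarted method if and only if its supremum is 1.

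**Keywords**

Conjugate gradient method; Convex combination; Powell restart; Counterexample.

**2010 Mathematics Subject Classification:** 90C30.

## 1. Introduction

Let $f:R^n\to R$ be smooth, with gradient $g$. A conjugate gradient method for the problem

$$\min\{f(x):x\in R^n\}\tag{1.1}$$

has the form

$$x_{k+1}=x_k+t_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{1.2}$$

where $g_k=g(x_k)$ and $t_k>0$. With $y_k=g_{k+1}-g_k$, the Hestenes–Stiefel (HS) [9] and Fletcher–Reeves (FR) [7] parameters are

$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2}.\tag{1.3}$$

Al-Baali [1] proved that FR is globally convergent under the strong Wolfe conditions with $\sigma<1/2$. HS is usually faster, but Powell [12] showed that it can cycle with exact line searches. Hu and Storey [10] and Gilbert and Nocedal [8] obtained convergent methods by truncating the parameter.

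Djordjevic [6], following an idea of Andrei [2], uses a convex combination of the two parameters. Her HHSFR method takes the weight from a Newton direction condition. It also resets $d_{k+1}=-g_{k+1}$ whenever Powell's test [11]

$$|g_{k+1}^Tg_k|\ge\nu\|g_{k+1}\|^2\tag{1.4}$$

holds, with $\nu=0.2$. The convergence argument in [6] uses this test only to obtain sufficient descent. This suggests that the test could be dropped when descent is otherwise assured, perhaps after improving the rule for the weight.

Known counterexamples do not exclude this. Powell's examples and the later ones of Dai et al. [4], Dai [3] and Diao [5] each prescribe a trajectory and fit a function to it. They apply to formulas that agree along that trajectory. A rule that is free to vary its weight, for example at random, can leave the trajectory.

We construct a function that no such rule can escape, provided that the weight of FR stays bounded away from 1 and the line search is accurate and local in the sense of Section 2. The idea of letting the iterates collapse onto a line segment is Powell's [12]. The new ingredient is that the function detects the effect of each weight and undoes it.

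## 2. Convex Combination

For $\theta\in[0,1]$ let

$$\beta_k^{hyb}(\theta)=(1-\theta)\beta_k^{HS}+\theta\beta_k^{FR}.\tag{2.1}$$

The strong Wolfe conditions, with $0<\delta<\sigma<1$, are

$$f(x_k+t_kd_k)-f(x_k)\le\delta t_kg_k^Td_k,\tag{2.2}$$

$$|g(x_k+t_kd_k)^Td_k|\le-\sigma g_k^Td_k.\tag{2.3}$$

We call a strong Wolfe step *local* if also

$$g(x_k+td_k)^Td_k\le-\sigma g_k^Td_k\qquad\text{for }0\le t\le t_k.\tag{2.4}$$

We call a step *exact and monotone* if the left side of (2.4) is nonpositive on $[0,t_k]$ and vanishes at $t_k$. The first stationary point and the first local minimizer along the ray are examples.

**Theorem 2.1.** Let $0\le\bar\theta<1$ and $n\ge4$. There exist $f\in C^\infty(R^n)$, equal to $\|x\|^2$ outside a ball, a nonempty open set $U$, and constants $\sigma_0,c_*>0$ with the following property. Let $0<\delta<\sigma\le\sigma_0$ and $x_0\in U$. Run (1.2) with any local strong Wolfe steps and any parameters such that

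$$|\beta_k-\beta_k^{hyb}(\theta_k)|\le\sigma_0\beta_k^{FR}\quad\text{for some }\theta_k\in[0,\bar\theta].\tag{2.5}$$

Then, for every $k\ge0$,

$$\|g_{k+1}\|\ge c_*,\qquad g_k^Td_k\le-\tfrac12\|g_k\|^2,\qquad |g_{k+1}^Tg_k|<\frac{11}{1-\bar\theta}\|g_{k+1}\|^2,\tag{2.6}$$

and $t_k\to0$. At every iteration, exact and monotone steps exist, and they are local strong Wolfe steps.

The function is fixed before the weights are chosen. Exact steps satisfy (2.3) for every $\sigma$, so the theorem also gives failing strong Wolfe runs for larger $\sigma$ when $\delta<\sigma_0$. We do not compute $\sigma_0$, and we make no claim about steps that violate (2.4).

Section 3 constructs a trap for a limiting model of the iteration. Section 4 transfers it to (1.2) and gives the consequences.

## 3. A Model Iteration

### 3.1. The model

Put $\mu_0=1-\bar\theta$ and $R=10/\mu_0$. The data of the model are a compact interval $I$, symmetric about 0, and even smooth functions

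$$p:I\to(0,\infty),\qquad h,c:I\to R^2.$$

A *state* is $S=(\xi,\eta,z,\zeta)$, where $\xi\in I$, $\eta\ne0$, and $z$ and $\zeta$ are affine functions of a real variable $u$, scalar and two-dimensional respectively. Its *profile* is

$$\varphi(u)=p(u)z(u)+h(u)^T\zeta(u).$$

The graph of $(z,\zeta)$ represents the search line, and $\xi$ the current point. The motion is to the right if $\eta>0$ and to the left if $\eta<0$.

A *stop* is a point $\xi_+$ ahead of $\xi$ such that $\varphi'(\xi_+)=0$ and $\eta\varphi'\le0$ between $\xi$ and $\xi_+$. It is *high* if $h(\xi_+)\ne0$, and *low* if $h$ vanishes near $\xi_+$. With all functions evaluated at $\xi_+$, put

$$w=(0,\,h/\|h\|^2)\ \text{ at a high stop},\qquad w=(1,\,c)/p\ \text{ at a low stop}.$$

A *step* chooses any stop and any $\mu\in[\mu_0,1]$, and sets

$$\rho=(p(\xi),h(\xi))^Tw,\qquad \eta_+=\frac{\eta}{1-\mu\rho},\qquad (z_+,\zeta_+)=(z,\zeta)-\eta_+(u-\xi_+)w.\tag{3.1}$$

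The new profile satisfies $\varphi_+'(\xi_+)=-\eta_+$. A *run* is a sequence of steps.

Call a state *regular* if the following hold: $\eta\varphi'(\xi)<0$; $\eta\varphi'>0$ at some interior point of $I$ ahead of $\xi$; and every stop is high or low and has $1-\mu\rho\ne0$ for all $\mu\in[\mu_0,1]$.

Steps commute with multiplication of $(\eta,z,\zeta)$ by a positive number. They also commute with the *mirror* map $S\mapsto(-\xi,-\eta,z(-\,\cdot),\zeta(-\,\cdot))$. We write $V(S)=p(-\frac12)z(-\frac12)$, and $VK$ for a set $K$ of states scaled by $V$.

**Theorem 3.1.** There exist data $I,p,h,c$, an integer $J$, a scale-invariant open set $\mathcal G$ of states with $V>0$, and a nonempty compact set $K\subset\mathcal G\cap\{V=1\}$, with the following property. Every run from $S\in\mathcal G$ passes through regular states and, within $J$ steps, reaches the mirror image of a state in $V_+K$, where $0.25\le V_+/V(S)\le0.4$.

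Along these runs $|\rho|\le R+\frac12$. Moreover $|\eta|/V(S)$, its reciprocal, $z/V(S)$ and $\zeta/V(S)$ are uniformly bounded.

The number $\mu$ represents $1-\theta_k$, and it matters only when $\rho\neq0$. To reverse the motion for every $\mu$ we need $\rho>1/\mu_0$, and such a step leaves $\eta$ uncertain by a large factor. We shall then restore $\eta$, $z$ and $\zeta$, in that order.

### 3.2. Two lemmas

The first lemma contracts $\zeta$. Let $e_1,e_2$ be the coordinate vectors of the plane.

**Lemma 3.1.** There exist a smooth planar function $h_0$ supported in $(0,7)$, a smooth function $b_0$ on $[0,8]$ equal to one negative constant near both ends, and $r_0,\varepsilon_0\in(0,1)$, such that the following holds. Let a rightward run enter $[0,8]$ with

$$\varphi'=b_0+\psi+(h_0^T\zeta)',\qquad |\psi|\le\varepsilon_0,\qquad|\eta-1|\le\varepsilon_0,\qquad\|\zeta(0)\|+\|\zeta'\|\le r_0,$$

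where $h=h_0$ and $\psi$ is continuous. Suppose that $h$ was orthogonal to $e_1$ at the preceding stop.

Then the run makes exactly six stops in $[0,8]$, all high and with $\rho=0$. The last lies in a fixed compact part of an open interval $Y_0\subset(5,7)$ on which $h_0$ is a nonzero multiple of $e_2$. After it, $\varphi'\le-\varepsilon_0$ up to the point 8, and $\|\zeta(8)\|+\|\zeta'\|\le r_0/2$.

**Proof.** Near $t=j$, for $j=1,\dots,6$, let $h_0(t)=H_j(1+t-j)e^{(j)}$. Here $e^{(j)}=e_1$ for odd $j$, $e^{(j)}=e_2$ for even $j$, and

$$(H_1,\dots,H_6)=(1,1,-\tfrac12,-\tfrac12,1,1).$$

Put $\zeta_0=0$ and $\zeta_j=\zeta_{j-1}-(t-j)e^{(j)}/H_j$. Then $\zeta_6=0$.

Near $j$, define $b_0$ by $b_0+(h_0^T\zeta_{j-1})'=2(t-j)$. Then $b_0+(h_0^T\zeta_j)'=-1$ at $j$. We can therefore extend $b_0$ so that $b_0+(h_0^T\zeta_j)'<0$ on $[j,j+1)$ for $0\le j\le5$, and $b_0<0$ on $[6,8]$. For $\psi=0$, $\eta=1$ and $\zeta=0$, the run stops at $1,\dots,6$, each time at a simple zero of $\varphi'$. Successive values of $h_0$ are orthogonal, so $\rho=0$.

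Keep $\psi=0$ and $\eta=1$. Near 0, the outgoing $\zeta$ is a smooth function of the incoming one. Perturb the $e^{(j)}$ component of $\zeta_{j-1}$ by an affine function $E$. To first order, the stop moves by $-H_jE(j+1)/2$, and (3.1) replaces $E$ by

$$E(t)-\tfrac12E(j+1)(t-j+1).$$

This function vanishes at $j+1$, so it is a multiple of $t-j-1$. The same formula with $j+2$ in place of $j$ maps it to zero. The other component neither moves the stop nor is changed by it. Hence the derivative of the whole map at 0 is zero.

Choose $r_0$ so small that this pattern of simple zeros persists and $\|\zeta(8)\|+\|\zeta'\|\le r_0/4$. By compactness, a sufficiently small $\varepsilon_0$ changes the stops and the outgoing $\zeta$ by arbitrarily little. ∎

For every $\iota>0$ there is an even, smooth, compactly supported function $\chi$ with values in $[0,1]$ such that

$$\chi=1\text{ on }[-4,4],\qquad -\iota\le\chi'\le0\ \text{ and }\ (t\chi)'\ge-\iota\ \text{ for }t\ge0.\tag{3.2}$$

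Indeed, take a smooth $k\ge0$ on $[0,\infty)$ that equals $t$ near 0, is concave up to its maximum, and then decreases to 0 with $k'\ge-\iota$ and stays there. A large dilation of $k(|t|)/|t|$ satisfies (3.2).

A *device* has a local variable $t=(u-u_0)/\omega$, a shape $H(t)$ and a function $b(t)\ge0$. On it, $h=AH(t)e$, with an amplitude $A>0$ and a direction $e\in\{e_1,e_2\}$. A *bump of height $B$ at $t_0$* is a smooth nonnegative function with maximum $B$, supported in $|t-t_0|<1$. Given $l>0$ and $0<r\le\frac12$, we use three devices.

- A *marker of level $E$* has $H=\chi$, and $b$ is a bump of height $E+l/2$ at 0.
- A *gate of level $E$* has the same $b$, and $H=0$.
- A *pump with threshold $T$* has level $E=0$. Its shape equals $\chi$ for $t\le1$, is nondecreasing on $[1,2]$, and equals $\chi/r$ for $t\ge2$. Its $b$ is the sum of bumps of height $l/2$ at 0 and $T/r$ at 3.

Write the slope $d\varphi/du$ of the entering state as $b+\psi$. We shall arrange that

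$$\psi\le-c_0<0,\qquad|\psi+E|\le l/8.\tag{3.3}$$

**Lemma 3.2.** Let a rightward run enter a marker or a pump with (3.3) and $l\le\eta\le1$. Suppose that $\iota<c_0r/10$ and that $h$ was orthogonal to $e$ at the preceding stop.

(a) In a marker the run makes exactly one stop. It lies in $|t|<1$ and leaves $\eta$ unchanged.

(b) In a pump with $T\le\eta+3rl/4$, one of two things happens. Either there is one stop, $\eta$ is unchanged, and $\eta\ge T-rl/8$. Or there are two stops, $\eta<T$, and $\eta$ is replaced by $\eta/(1-\mu r)$.

**Proof.** After stops at $t_i$ with new parameters $\eta_i$, formula (3.1) gives

$$\varphi'=b+\psi-\sum_i\frac{\eta_i}{H(t_i)}\,\frac{d}{dt}\big[H(t)(t-t_i)\big].\tag{3.4}$$

The slope is negative before the first bump and at least $3l/8$ at its top. So there is a stop $t_1\in(-1,1)$, with $\rho=0$. On the rest of this bump the new slope is at most $5l/8-\eta<0$. By (3.2),

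$$[\chi(t)(t-t_i)]'\ge-5\iota\qquad\text{for }t\ge t_i,\ |t_i|\le4.$$

This proves (a).

In a pump, (3.4) is negative on $[1,2]$, and it equals $b+\psi-\eta/r$ on $[2,4]$. If the run does not stop there, evaluation at the top of the bump gives $\eta\ge T-rl/8$. If it stops, then $\eta<T$ and $\rho=r$. On the rest of $[2,4]$ the new slope is then at most $(T-\eta)/r-\eta_+<0$. In both cases the slope for $t\ge4$ is at most $-c_0+5\iota(1/r+2)<0$. ∎

### 3.3. Proof of Theorem 3.1

**The parameters.** Take a large integer $M$ and put

$$\kappa=\frac{16}{6M+5},\qquad l=\frac{\kappa}{R},\qquad\text{so that}\qquad 2-M\kappa=-\frac23+\frac56\kappa.\tag{3.5}$$

Then choose, in this order, small positive numbers $\lambda,r,\iota,\iota',\omega$, the amplitudes, and a large integer $P$. Constants in $O(\kappa)$ are absolute. Those in $O(\lambda)$, $O(\lambda^2)$ and $O(r)$ depend only on $\kappa$ and $\mu_0$. Those in $O(\omega)$ may depend on everything chosen before $\omega$. Put

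$$I=[-1+\lambda/2,\,1-\lambda/2],\qquad a_0=1+l\lambda^2,\qquad c_0=l\lambda^2,\qquad\omega_1=\frac1{40P}.$$

**The data.** We define $\Lambda=p'/p$, $h$ and $c$ for $u\le0$, with $p(-\frac12)=1$, and extend $p,h,c$ evenly. Devices occupy disjoint intervals, and $h=0$ wherever it is not specified.

(D1) For $u\le-\frac12$, let $\Lambda=-1/(u+a_0)$, except in the two windows of length $O(\omega)$ described next.

(D2) The *turning window* contains a marker centred at $-1+\lambda$, with direction $e_1$, and a gate to its left. Both have level $l$. They are reflected so as to act on a leftward run, and their bumps are subtracted from $\Lambda$. The right half of the marker's shape satisfies (3.2) with $\iota'$ in place of $\iota$.

(D3) The *main window* ends at $-\frac12$. From left to right it contains:

- pumps with thresholds $T_1<\dots<T_Q=\kappa$, where $T_0=l$ and $0<T_j-T_{j-1}\le\mu_0rl/2$;
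- for $j=0,\dots,M-1$, a marker and then a gate, both of level $j\kappa$;
- a marker of level $M\kappa$;
- an interval of length $\omega$, on which $\Lambda$ passes from (D1) to (D4) by a smooth convex combination.

The bumps are added to $\Lambda$. The directions of successive pumps and markers alternate.

(D4) Put $z_*(u)=\frac23(1-u)$ and $z_m(u)=1+m(u+\frac12)$. On $[-\frac12,-\frac14]$, let $p$ solve

$$\frac{p'(u)}{p(u)}=-\frac{m(u)}{1+m(u)(u+\frac12)},\qquad m(u)=-\frac23+\kappa\frac{z_*(u)}{p(u)}.\tag{3.6}$$

For small $\kappa$ the solution exists on $[-0.6,-0.1]$ and equals $1/z_*+O(\kappa)$ in $C^1$. Hence $m(u)$ is strictly decreasing. It takes the value $-\frac23+\frac56\kappa$ inside $(-\frac12,-\frac14)$, because $z_*^2$ falls from 1 to $25/36$ there.

(D5) Divide $[-\frac15,0]$ into $P$ blocks. On block $i$ we have $t=8i+u/\omega_1\in[0,8]$, and we set

$$h=2^{-i}h_0(t),\qquad\Lambda=\frac1{1-u}+\kappa b_0(t).$$

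On the part $7\le t\le8$ of block 1, multiply $\Lambda$ by a cutoff so that it vanishes near $u=0$. On $[-\frac14,-\frac15]$, pass from (D4) to $1/(1-u)+\kappa b_0(0)$ by a smooth convex combination. Thus $\Lambda\ge0$ on $[-\frac12,0]$.

(D6) Each gate follows a marker, with some centre $u_0$, amplitude $A$ and direction $e$. On the turning gate put $c=(R-1)p(u_0)e/A$. On every other gate put $c=-p(u_0)e/A$. Use the latter formula also on $[-\frac12,-\frac14]$, with the last marker. Elsewhere $c$ is any smooth extension that is constant near 0. By (3.1), a step from a marker to the next low stop has

$$\rho=R+O(\omega)\ \text{ at the turning gate},\qquad\rho=O(\omega)\ \text{ otherwise}.\tag{3.7}$$

The amplitudes are chosen in the order in which the devices act. Each is so small that $|(h^T\zeta)'|\le\omega$ on its device, both for every $\zeta$ with $\|\zeta(0)\|+\|\zeta'\|\le1$ and for every $\zeta$ with which the runs below can enter it. This is possible because those runs have $|\eta|\le1$, so the entering $\zeta$ is bounded in terms of earlier choices.

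**The set $\mathcal G$.** Let $Y$ be the mirror image of the copy of $Y_0$ in block 1. A state with $V=1$ belongs to $\mathcal G$ if

- $\xi\in Y$, $-4\kappa<\eta<-2\kappa$, and $\varphi'>0$ on $[0,\xi]$;
- $z$ is a multiple of $u+a$, with $|a-1|<l\lambda^2/10$;
- $\|\zeta(0)\|/\omega_1+\|\zeta'\|<4\kappa r_0$.

These conditions are open. They hold for $z=2(u+1)$, $\zeta=0$, $\eta=-3\kappa$ and the point $\xi$ corresponding to $t=6$. We follow an arbitrary run from a state of $\mathcal G$ with $V=1$.

**Step 1: the run reaches the turning window without stopping.** We have

$$(pz)'=pz\Big(\Lambda+\frac1{u+a}\Big).$$

On $[-\frac12,0]$ this is at least $\frac12$. On block $i$ we have $|(h^T\zeta)'|=O(\kappa\,i\,2^{-i})$, so $\varphi'>0$ there.

For $u\le-\frac12$, integration gives $pz=1+O(\lambda)+O(\omega)$. Outside the turning window, $\Lambda\ge-1/(u+a_0)$, and therefore

$$\varphi'\ge\frac{pz\,(a_0-a)}{(u+a)(u+a_0)}-\omega>0.\tag{3.8}$$

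**Step 2: the run turns.** In the turning window, the fraction in (3.8) differs from $l$ by at most $l/10+O(\lambda)+O(\omega)$. So (3.3) holds in the direction of motion, with $E=l$. By Lemma 3.2 the run stops once in the marker. It then stops in the gate, because the slope in the direction of motion is positive at the top of its bump.

By (3.7), $8\le\mu\rho-1\le R$. The motion therefore reverses, with new parameter

$$\eta^*=\frac{|\eta|}{\mu\rho-1}\in[2l,\kappa/2].$$

Use the marker's variable $t$, increasing to the right, and let $t_1$ and $t_2<t_1$ be these two stops. In the window, the new slope is at most

$$\tfrac98l-\eta^*+(Hv)'+O(\omega),\qquad v(t)=|\eta|(t-t_1)-\eta^*(R-1+O(\omega))(t-t_2).$$

The affine function $v$ is negative on $[t_2,t_1]$. Since $\mu\le1$, we have $v'\le O(\omega)$. On $[t_2,t_1]$ we have $H'\ge0$, so $(Hv)'\le O(\omega)$. For $t\ge t_1$,

$$(Hv)'=v(0)H'+v'(tH)'\le(|v(0)|+|v'|)\,\iota'+O(\omega).$$

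The coefficient of $\iota'$ is bounded independently of $\iota'$, so this is less than $l/2$ for small $\iota'$ and $\omega$. Thus the run leaves the window without another stop.

The low stop has decreased $z'/z$ at that point by $\eta^*/(pz)$. The new $z$ is therefore a multiple of $u+a^*$, where

$$a^*-a=\eta^*\lambda^2(1+O(\lambda)+O(\omega)),\qquad\text{so}\qquad\tfrac12l\lambda^2\le a^*-a_0\le\lambda^2.\tag{3.9}$$

Since $a^*>a_0$, the slope is negative up to the main window. There $pz=1+O(\lambda)+O(\omega)$. We rescale the state so that $pz=1$ at the entrance of that window. Then $l\le\eta\le\kappa$.

**Step 3: $\eta$ is restored.** In the main window $pz=1+O(\omega)$. By (3.9), each pump is entered with $-5\lambda^2\le\psi\le-c_0$, so (3.3) holds. We claim that after pump $j$,

$$\max\{l,\ T_j-rl/8\}\le\eta\le\frac{\kappa}{1-r}.\tag{3.10}$$

This holds for $j=0$. If it holds for $j-1$, then $T_j-\eta\le5rl/8$, and Lemma 3.2(b) applies. Its first alternative gives (3.10) directly. In the second, the new parameter lies between $\eta+\mu_0rl$ and $T_j/(1-r)$, which again gives (3.10).

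Consequently, whatever values of $\mu$ were chosen, the run leaves the pumps with $\eta=\kappa+O(r)$.

**Step 4: $z$ is restored.** Write $o(1)$ for $O(r)+O(\omega)$. A low stop $\xi$ in the main window changes the slope in that window by

$$-\eta_+\frac{[p(u)(u-\xi)]'}{p(\xi)}=-\eta_+(1+O(\omega)).$$

By (3.7) it also preserves $\eta=\kappa+o(1)$. Inductively, after $j$ gates, (3.3) holds with $E=j\kappa$. Each marker then produces one stop. So does each gate: the slope is positive at the top of its bump, and after the stop it is at most $5l/8-\kappa+o(1)<0$.

By (3.5), after all $M$ gates,

$$z=(1+o(1))z_m,\qquad m=\frac1{a^*-\frac12}-M\kappa+o(1)=-\frac23+\frac56\kappa+O(\lambda^2)+o(1).$$

On the last interval of (D3), we have $\Lambda+z'/z\le-\kappa/6+O(\lambda^2)+o(1)<0$. On $[-\frac12,-\frac14]$, equation (3.6) shows that $(pz_m)'$ has the sign of $m-m(u)$. The run therefore stops at the unique interior point $\xi$ with $m(\xi)=m$. At this point (3.6) gives

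$$z_m(1)-\kappa\frac{1-\xi}{p(\xi)}=0.$$

So the update (3.1) with $z=z_m$ and $\eta_+=\kappa$ gives an exact multiple of $z_*$, whatever the value of $m$. The actual update gives

$$z=C_*z_*+o(1),\qquad C_*=1+O(\kappa),\qquad\eta=\kappa+o(1).\tag{3.11}$$

The uncertainty of order $\lambda^2$ in (3.9) has disappeared. From this stop to $-\frac15$, the quantity $\Lambda-1/(1-u)$ lies between two negative constant multiples of $\kappa$, so there is no further stop.

**Step 5: $\zeta$ is restored.** On the blocks, before the final cutoff, we have $pz=1+O(\kappa)$ and

$$(pz)'/\kappa=b_0+O(\kappa)+o(1).$$

Lemma 3.1 thus applies on block $i$ to $\eta/\kappa$ and $\tilde\zeta(t)=2^{-i}\zeta(u)/(\kappa\omega_1)$, provided that $\|\tilde\zeta(0)\|+\|\tilde\zeta'\|\le r_0$.

The $\zeta$ entering block $P$ is bounded independently of $P$, and $2^{-P}/\omega_1\to0$. So the proviso holds on block $P$ when $P$ is large. Each block halves the bound, which gives the proviso on the next block. After block 1,

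$$\|\zeta(0)\|/\omega_1+\|\zeta'\|\le\kappa r_0.$$

The final cutoff only lowers $\Lambda$, so the slope stays uniformly negative from the last stop to 0.

Now take the mirror image of the last state. By (3.11), its value of $V$ is $z(\frac12)=\frac13+O(\kappa)+o(1)$. After division by this value, it satisfies

$$2.5\kappa\le-\eta\le3.5\kappa,\qquad|a-1|=o(1)\le l\lambda^2/20,\qquad\|\zeta(0)\|/\omega_1+\|\zeta'\|\le3.5\kappa r_0.$$

Also, $\xi$ lies in a fixed compact part of $Y$, and $\varphi'$ has a uniform positive lower bound on $[0,\xi]$. The closure $K$ of the set of all such states is therefore a compact subset of $\mathcal G$.

The run has at most $2Q+2M+6P+4$ steps. Every state had ahead of it either the top of a bump that forces a stop or a simple sign change of $\varphi'$. The only values of $\rho$ were $0$, $r$, $O(\omega)$ and $R+O(\omega)$. This gives regularity and the stated bounds. ∎

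## 4. Convergence Analysis

Extend $p,h,c$ smoothly to the real line. For small $\alpha>0$ and $x=(u,v)$, with $u$ scalar and $v$ three-dimensional, define

$$F(u,v)=\gamma(u)^Tv,\qquad\gamma=(p,\ \alpha^{-1}h+\alpha pc),\qquad\sigma_0=\alpha^2.\tag{4.1}$$

Consider an iterate $x$ with gradient $g$ and a direction $d$ whose first component $d^{(1)}$ is nonzero. Let $\xi$ be the first component of $x$. Write the search line as $v=(z(u),\alpha\zeta(u))$, and put $\eta=\|g\|^2/d^{(1)}$. This defines the state of $(x,d)$. Along the line,

$$F=\varphi+\alpha^2p\,c^T\zeta.\tag{4.2}$$

We also write

$$q=-\frac{g^Td}{\|g\|^2},\qquad\tau=\frac{g_+^Td}{|g^Td|},\qquad\hat\rho=\frac{g_+^Tg}{\|g_+\|^2},\qquad B=\frac{\beta}{\beta^{FR}},$$

where the subscript $+$ refers to the next iterate. By (1.2) and (1.3),

$$q_+=1-B\tau q,\qquad\frac{\beta^{hyb}(\theta)}{\beta^{FR}}=\theta+(1-\theta)\frac{1-\hat\rho}{(1+\tau)q}.\tag{4.3}$$

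Let $K_1\subset\mathcal G$ be a compact neighbourhood of $K$ within $\{V=1\}$.

**Lemma 4.1.** There is a constant $C$ such that the following holds for all small $\alpha$. Suppose that the state of $(x,d)$, or its mirror image, lies in $VK_1$, where $0<V\le\alpha$, and that $|q-1|\le\alpha$. Apply (1.2) to $F$ with (2.5) and with steps satisfying (2.3) and (2.4), where $\sigma\le\sigma_0$.

Then within $J$ steps the same hypotheses hold again, with $V$ replaced by some $V_+\le V/2$. At each of these steps,

$$|q-1|\le\alpha,\qquad|\hat\rho|<R+1,\qquad V/C\le|\eta|\le CV,$$

the coefficients of $z$ and $\zeta$ are bounded by $CV$, and the part of the ray allowed by (2.4) lies over the interior of $I$.

**Proof.** Take $C$ larger than the bounds in Theorem 3.1, and suppose that the lemma fails along a sequence $\alpha\to0$. Divide each initial state by its $V$. By symmetry and passage to a subsequence, these states converge to a state in $K_1$.

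We show that if the normalized states converge to a regular model state and $q\to1$, then a subsequence of the next states converges to the result of a model step.

By (4.2), the normalized restrictions of $F$ converge to $\varphi$ in $C^1(I)$. Regularity gives a point ahead with $\eta\varphi'>0$, and (2.4) prevents the step from passing it. So a subsequence of the points $\xi_+$ converges. By (2.3) and (2.4), the limit is a stop, which is high or low.

The first component of the gradient is $g_+^{(1)}=\gamma'(\xi_+)^Tv=O(V)$, and $\|g_+\|\ge\min_Ip>0$. Put

$$w_\alpha=\frac{(p,\ \alpha^{-2}h+pc)(\xi_+)}{\|g_+\|^2}.$$

For both kinds of stop, $w_\alpha\to w$. Hence

$$\hat\rho=(p,\ h+\alpha^2pc)(\xi)^Tw_\alpha+O(V^2)\to\rho.$$

Pass to a subsequence with $1-\theta\to\mu\in[\mu_0,1]$. Then (2.5) and (4.3) give $B\to1-\mu\rho\ne0$, and $|q_+-1|=O(\alpha^2)\le\alpha$. The components of $d_+=-g_++\beta d$ give the identities

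$$\frac{\eta}{\eta_+}=B-\frac{\eta\,g_+^{(1)}}{\|g_+\|^2},\qquad(z_+,\zeta_+)'=\Big(1+\frac{\eta_+g_+^{(1)}}{\|g_+\|^2}\Big)(z,\zeta)'-\eta_+w_\alpha.$$

The two fractions containing $g_+^{(1)}$ are $O(V^2)$, and the old and new lines meet over $\xi_+$. The limit is therefore (3.1).

Repeating this argument produces a model run. By Theorem 3.1 it reaches the mirror image of $V_+K$ within $J$ steps, with $0.25\le V_+\le0.4$. Since $K_1$ is a neighbourhood of $K$, all conclusions of the lemma hold far along the subsequence. This is a contradiction. ∎

**Proof of Theorem 2.1.** It remains to enter the trap with $d_0=-g_0$ and to make the level sets bounded.

Fix one run from Theorem 3.1, and let $S_-=(\xi,\eta,z,\zeta)$ be its state just before the last stop. Then $\varphi'(\xi)=-\eta$. Every model step from $S_-$ has $\rho=0$, completes the run, and lowers $\varphi$ by at least some $c_1>0$.

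Let $\bar x$ be the point over $\xi$ on the line $v=\alpha(z(u),\alpha\zeta(u))$. Let $N$ be the component of $\nabla F(\bar x)$ orthogonal to this line, and put

$$\tilde F(x)=F(x)-\vartheta(x)N^T(x-\bar x).$$

Here $\vartheta$ is a smooth cutoff, equal to 1 near $\bar x$ and supported in a ball on which $F>F(\bar x)-c_1\alpha/4$.

On the line, $\tilde F=F$. The vector $-\nabla\tilde F(\bar x)$ points along the line, and the corresponding state has $q_0=1$ and $\eta_0=\alpha(\eta+O(\alpha^2))$. Choose a neighbourhood $U$ of $\bar x$ so small that, for $x_0\in U$, the initial state and the slope along the initial line over $I$, after scaling by $1/\alpha$, are within $O(\alpha)$ of those of $S_-$.

For the first step, $|\hat\rho|\le\sigma\|g_0\|^2/\|g_1\|^2$. The one-step argument of Lemma 4.1 therefore applies, with limit $\rho=0$. For small $\alpha$ it shows that $(x_1,d_1)$ satisfies the hypotheses of that lemma, and that

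$$F(x_1)\le F(\bar x)-c_1\alpha/2.$$

The values at later iterates decrease. On the part of a later ray allowed by (2.4), $F$ rises by at most $O(\sigma\alpha)$. These parts therefore avoid the support of $\vartheta$, and Lemma 4.1 applies indefinitely.

For $n>4$, let $\tilde F$ be independent of the additional variables, and multiply $U$ by a ball in those variables. All points considered so far lie in one bounded set. Let $f$ equal $\tilde F$ on a neighbourhood of its closure and $\|x\|^2$ outside a larger ball.

Now (2.6) follows, with $c_*=\min_Ip$ and $R+1\le11/\mu_0$. Moreover,

$$t_k\|g_k\|^2=|\xi_{k+1}-\xi_k|\,|\eta_k|=O(V),\tag{4.4}$$

where the current scale $V\le\alpha$ is halved at least every $J$ steps. Thus $t_k\to0$.

Finally, exact and monotone steps exist because the slope becomes positive ahead. Along each line, the slope with respect to $u$ has magnitude at least a constant times $V$ on an initial interval of fixed length. Such a step therefore lowers $f$ by at least a constant times $V$, while $t_k|g_k^Td_k|=O(V)$ by (4.4). These constants do not depend on $\alpha$, so (2.2) holds for $\delta<\alpha^2$ when $\alpha$ is small. ∎

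We first apply the theorem to the Newton weight of [6].

**Corollary 4.1.** In the HHSFR method, delete the test (1.4), or use it with any $\nu\ge11$. Then there are a smooth function of four variables with bounded level sets and an open set of starting points on which the method has $\inf_k\|g_k\|>0$, for all local strong Wolfe steps with sufficiently small $\sigma$.

**Proof.** By [6, (3.4)], the unclipped Newton weight gives the parameter $\beta_k^{HS}-t_kg_{k+1}^Td_k/(d_k^Ty_k)$. Clipping the weight to $[0,1]$, or replacing it by 0, moves this parameter towards $\beta_k^{HS}$. Use the function of Theorem 2.1 with $\bar\theta=0$. Inductively, (4.4) gives

$$\frac{|\beta_k-\beta_k^{HS}|}{\beta_k^{FR}}\le\frac{\sigma}{1-\sigma}\cdot\frac{t_k\|g_k\|^2}{\|g_{k+1}\|^2}=O(\alpha\sigma)\le\sigma_0$$

for small $\alpha$. So (2.5) holds with $\theta_k=0$. By (2.6), the test (1.4) is never satisfied. ∎

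This does not contradict the statement of [6, Theorem 4.1], which has $\nu=0.2$. It does show that a proof of that statement must use the restart for more than sufficient descent. The lower bound $t_k\ge t_*>0$ asserted in [6, (4.20)] fails on our runs, although they satisfy sufficient descent and the strong Wolfe conditions.

For the last result we use the assumptions of [6].

(i) The level set $\{x:f(x)\le f(x_0)\}$ is bounded.

(ii) The gradient of $f$ is Lipschitz continuous in a neighbourhood of this set.

Call a rule for choosing $\theta_k$ *globally convergent* if (1.2), with $\beta_k=\beta_k^{hyb}(\theta_k)$ and no restarts, produces descent directions and either reaches a stationary point or has $\liminf_k\|g_k\|=0$. We require this in every dimension, whenever (i) and (ii) hold, for all $0<\delta<\sigma<\frac12$ and all strong Wolfe steps. The rule may use any information, including $f$ itself.

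**Corollary 4.2.** Let $\Theta\subset[0,1]$ be nonempty. A globally convergent rule with values in $\Theta$ exists if and only if $\sup\Theta=1$.

**Proof.** Necessity follows from Theorem 2.1 with $\bar\theta=\sup\Theta$.

Sufficiency follows from the standard argument of [1, 10]. If $\sup\Theta=1$, choose $\theta_k\in\Theta$ so close to 1 that $|B_k-1|\le(1-2\sigma)2^{-k}$. Then $\sigma B_k\le\sigma':=2\sigma(1-\sigma)<\frac12$, and (4.3) gives $1-2\sigma'\le q_k\le2$ by induction. Expanding $\|d_{k+1}\|^2$ gives

$$\frac{\|d_{k+1}\|^2}{\|g_{k+1}\|^4}\le B_k^2\,\frac{\|d_k\|^2}{\|g_k\|^4}+\frac3{\|g_{k+1}\|^2}.$$

Products of the numbers $B_k^2$ are uniformly bounded. If the gradients stayed away from zero, we would have $\|d_k\|^2/\|g_k\|^4=O(k)$, and hence

$$\sum_k\frac{(g_k^Td_k)^2}{\|d_k\|^2}=\infty.$$

Zoutendijk's theorem [8, 13] states that this sum is finite for descent directions and Wolfe steps under (i) and (ii). This contradiction completes the proof. ∎
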